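# On the Limits of Consistent Graphical Model Learning for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the conditional independence graph of a stationary Gaussian time series can be estimated consistently from one record of growing length $n$. The dimension $p\ge3$ is fixed, the eigenvalues of the spectral density are bounded away from zero and infinity, and no lower bound on the edge strengths is known. We prove that under the customary assumption of summable autocovariances no consistent estimator exists. Under that assumption, a family of graphs can be learned if and only if no member is a proper subgraph of another member with the same connected components. We then locate the boundary in terms of memory. All graphs can be learned under absolute regularity, with no rate, but not under strong mixing. If the autocovariances are $O(|\tau|^{-s})$, all graphs can be learned if and only if $s>1/2$. In that case a consistent estimator can also detect edges of strength $n^{-a}$ in smooth spectra when $a<\min(2s-1,1/2)$, and cannot when $a$ exceeds this value. The estimator attaining these limits uses no frequency smoothing.

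## I. Introduction

A graphical model records which variables remain dependent once all the others have been accounted for. For a stationary Gaussian time series $x(t)\in\mathbb R^p$, the nodes of the conditional independence graph (CIG) are the $p$ component series. An edge is absent exactly when the corresponding entry of the inverse power spectral density (PSD) vanishes at all frequencies [1], [2].

The least one can ask of a graph estimator is consistency: for each fixed process, the probability of returning the right graph should tend to one. For independent observations of fixed dimension, the Bayesian information criterion (BIC) has this property, with no assumption on the edge strengths [3].

Tugnait [4] studies dependent data under summable autocovariances, bounds on the eigenvalues of the PSD, and a bound on the number of edges. The graph is read from the zeros of a sparse-group lasso estimate tuned by BIC. That paper gives a convergence theorem in the Frobenius norm, and notes that it has no result on graph recovery. Its derivation treats the PSD as constant on short frequency bands. Since summability makes the PSD continuous, one might expect this approximation to be harmless.

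We show that no estimator recovers the graph consistently under these three assumptions. We then determine which prior knowledge, about the graph or about the memory of the process, makes recovery possible.

### A. Related Work

Likelihood-based selection of time series graphs is studied in [5]. Graph recovery is proved in [6], given a known lower bound on the edge strengths and a bound on a moment of the autocovariances. Minimax lower bounds appear in [7], and high-dimensional estimation and testing are treated in [8], [9]. To our knowledge, it has not been determined whether a consistent graph estimator exists under summability alone.

Shah and Peters [10] showed that a nonparametric conditional independence test with uniformly valid level has trivial power. Obstacles to uniform inference are also known in spectral estimation [11]. Such results leave consistency open, because consistency allows the required sample size to depend on the process. Sutherland [12] treats the pointwise question for nonparametric conditional independence. Yao [13] proves that independence of two ergodic binary processes cannot be tested consistently; see also [14]. In our Gaussian setting unconditional independence can be decided, and the difficulty comes from conditioning.

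Several ideas below are classical. Category arguments for the nonexistence of consistent tests are used by Dembo and Peres [15]; see [16] for testing ergodic processes. Bias removal by sample splitting, and a change of rate at smoothness $1/4$, are familiar from quadratic functionals [17]. The descriptions of Gaussian mixing go back to [18], [19].

### B. Our Contributions

Throughout, $p\ge3$ is fixed and the eigenvalues of the PSD are bounded above and below.

(i) Under summable autocovariances, no graph estimator is consistent. An estimator that is consistent for smooth spectra fails on a topologically generic process with any given graph, unless that graph is a disjoint union of cliques (Theorem 1 and Corollary 1).

(ii) We characterize the graph families and graph features that can still be learned (Theorem 2). Forests can be learned, but graphs of degree at most two cannot.

(iii) We give necessary and sufficient conditions for learning all graphs under weighted summability, under regular decay envelopes, and over a general family of function algebras. We also show that absolute regularity suffices and strong mixing does not (Theorem 3).

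(iv) For polynomial weights and envelopes, we find the critical exponent of the weakest edge that a consistent estimator can detect in smooth spectra (Theorem 4).

### C. Outline and Notation

Sec. II formulates the problem, and Sec. III introduces the estimator. Secs. IV and V state the results. Proofs are in the appendices.

We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. Functions of frequency have period one, and $g[\tau]=\int_0^1g(f)e(f\tau)\,df$. "Smooth" means infinitely differentiable. For matrices, $\|\cdot\|$ is the Frobenius norm, and the superscripts $\top$ and $H$ denote transpose and conjugate transpose. Positive constants $c,C$ may change from line to line.

## II. Background and Problem Formulation

### A. Spectra and Graphs

Let $x(t)$ be a real, zero-mean, stationary Gaussian series with autocovariance $R(\tau)=\mathbb E\,x(t+\tau)x(t)^\top$ and PSD $S$, so that $S[\tau]=R(\tau)$. Fix $0<\beta_{\min}<\beta_{\max}<\infty$, and consider two assumptions.

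**(A1)** $\sum_\tau\|R(\tau)\|<\infty$.

**(A2)** $\beta_{\min}I\preceq S(f)\preceq\beta_{\max}I$ for almost every $f$.

These are assumptions (A1) and (A3) of [4]. A *spectrum* is a measurable Hermitian matrix function that satisfies (A2) and $S(-f)=\overline{S(f)}$. It determines a Gaussian law $P_S$. Let $\mathcal W$ be the class of spectra that also satisfy (A1). Our negative results hold even if $\beta_{\min}$ and $\beta_{\max}$ are known, and our estimators do not use them.

The graph $G(S)$ on $\{1,\dots,p\}$ contains the edge $\{i,j\}$ iff $[S^{-1}]_{ij}$ is not almost everywhere zero. We write $G\sqsubseteq H$ if $G$ is a subgraph of $H$ and the two graphs have the same connected components.

### B. Problem Formulation

We observe $x(0),\dots,x(n-1)$. A possibly randomized estimator $\hat G_n$ is *consistent* on a class $\mathcal S$ of spectra if
$$P_S(\hat G_n=G(S))\to1\quad\text{for every }S\in\mathcal S.$$
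It is *strongly consistent* if, for every $S\in\mathcal S$, it is almost surely correct for all large $n$. A class admitting a strongly consistent estimator is called *learnable*.

A *test* is a statistic $\phi_n$ with values in $[0,1]$. Put $\mathcal S_G=\{S\in\mathcal S:G(S)=G\}$. We call $\mathcal S$ *deceptive* if every $\mathcal S_G$ is nonempty and, for all $G\sqsubseteq H$ and all sequences of tests,
$$\sup_{S\in\mathcal S_G}\limsup_n\mathbb E_S\phi_n\;\ge\;\inf_{S\in\mathcal S_H}\limsup_n\mathbb E_S\phi_n.\tag{1}$$
A class that contains a deceptive class is deceptive. A deceptive class admits no consistent estimator, as one sees by taking a path and a triangle on three nodes.

### C. An Example

The following example shows the mechanism. Let $w_1,w_2,w_3$ be independent Gaussian white noises with a common variance in $(\beta_{\min},\beta_{\max})$. Let $\epsilon_k>0$ have a small sum, and set
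$$x_3(t)=w_3(t),\qquad x_i(t)=w_i(t)+\sum_{k\ge1}\epsilon_kw_3(t-N_k),\quad i=1,2.$$
This process satisfies (A1) and (A2), and $\{1,2\}$ is not an edge.

Suppose all gaps $N_{k+1}-N_k$ with $k\ge q$ are at least $n$. In a record of length $n$, the terms with $k>q$ then involve disjoint stretches of $w_3$ that appear nowhere else. Together they act as a hidden white input common to $x_1$ and $x_2$. The record therefore has exactly the law of a finite moving average $x^{(q)}$ in which $\{1,2\}$ is an edge. The law of $x^{(q)}$ does not depend on $N_{q+1},N_{q+2},\dots$.

Given a consistent estimator, choose $n_q>n_{q-1}$ so that it reports this edge under $x^{(q)}$ with probability above $1-1/q$. Then set $N_{q+1}=N_q+n_q$. Under $x$, the estimator errs along the sequence $n_q$ with probability tending to one, a contradiction.

## III. An Estimator Without Frequency Smoothing

Put $k=p-1$. For $i<j$, let $a_1,\dots,a_k$ list the indices other than $i$, and let $b_1,\dots,b_k$ list those other than $j$. The minor
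$$D_{ij}(f)=\det\big(S_{a_lb_{l'}}(f)\big)_{l,l'=1}^k$$
satisfies $|D_{ij}|=\det S\cdot|[S^{-1}]_{ij}|$. Thus $\{i,j\}$ is an edge iff some coefficient $D_{ij}[\tau]$ is nonzero.

A periodogram has rank one, so its own minors vanish. However, a determinant is linear in each row, and different rows can be estimated from different data. Put $m=\lfloor n/k\rfloor$, and for $l=1,\dots,k$ define
$$d_l(f)=\frac1{\sqrt m}\sum_{t=0}^{m-1}x((l-1)m+t)\,e(-ft),\qquad I_l(f)=d_l(f)d_l(f)^H.$$
Take row $l$ from segment $l$:
$$\hat D_{ij}(f)=\det\big([I_l(f)]_{a_lb_{l'}}\big)_{l,l'=1}^k,\qquad T_{ij}=\max_{|\tau|\le\sqrt n}|\hat D_{ij}[\tau]|.$$
Given a threshold $t_n$, the graph estimate is
$$\hat G_n=\{\{i,j\}:T_{ij}>t_n\}.\tag{2}$$
Each $\hat D_{ij}$ is a trigonometric polynomial of degree less than $n$, so (2) takes $O(n\log n)$ operations for fixed $p$.

The accuracy of this estimator is governed by
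$$\Psi_n(S)=\sum_\tau\min(1,|\tau|/n)\,\|R(\tau)\|^2.\tag{3}$$

**Lemma 1.** For every $\delta>0$ there is a constant $C=C(p,\beta_{\max},\delta)$ such that, for every spectrum and every $n\ge2p$,
$$\max_{i<j}\max_{|\tau|\le\sqrt n}\big|\hat D_{ij}[\tau]-D_{ij}[\tau]\big|\le C\big(\Psi_n(S)+n^{-1/2+\delta}\big)$$
with probability at least $1-Cn^{-2}$. •

Lemma 1 is proved in Appendix A. By (A2) and Parseval's identity, $\sum_\tau\|R(\tau)\|^2<\infty$, so $\Psi_n(S)\to0$. The Borel–Cantelli lemma then gives, for every spectrum,
$$T_{ij}\to\sup_\tau|D_{ij}[\tau]|\quad\text{almost surely}.\tag{4}$$
The limit is positive exactly on the edges. The remaining difficulty is to choose $t_n$.

## IV. Limits of Graph Learning

Give $\mathcal W$ the metric $\sum_\tau\|R(\tau)-R'(\tau)\|$. A subset of $\mathcal W_G$ is *residual* if it contains a dense countable intersection of open subsets of $\mathcal W_G$.

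**Theorem 1 (Generic failure).** Let $G\sqsubseteq H$. Suppose a sequence of tests satisfies $\limsup_n\mathbb E_S\phi_n\ge\gamma$ for every smooth spectrum $S$ with graph $H$. Then the same inequality holds for all $S$ in a residual subset of $\mathcal W_G$. In particular, $\mathcal W$ is deceptive. •

The proof is in Appendix B. Apply the theorem to the events $\{\hat G_n=H\}$ and intersect finitely many residual sets. This gives the following corollary.

**Corollary 1.** Suppose $\hat G_n$ is consistent on the smooth spectra. For every graph $G$, there is a residual set of $S\in\mathcal W_G$ on which
$$\limsup_nP_S(\hat G_n=H)=1\quad\text{simultaneously for all }H\text{ with }G\sqsubseteq H.\qquad\bullet$$

For example, if $G$ is a path through all the nodes, the estimate keeps returning to every graph that contains $G$, including the complete graph.

We next determine what can still be learned. Consistency for a function of the graph is defined as in Sec. II-B.

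**Theorem 2 (Learnable features).** Let $\mathcal S$ be a deceptive class, such as $\mathcal W$. Let $\mathfrak G$ be a family of graphs and $F$ a function on $\mathfrak G$. On the class $\{S\in\mathcal S:G(S)\in\mathfrak G\}$, the following are equivalent.

(i) $F(G(S))$ has a consistent estimator.

(ii) $F(G(S))$ has a strongly consistent estimator.

(iii) $F(G)=F(H)$ whenever $G,H\in\mathfrak G$ and $G\sqsubseteq H$. •

The proof is in Appendix C.

*Remark 1.* Take $F(G)=G$. A family can be learned iff no member is a proper subgraph of another with the same components. This holds for forests, for regular graphs of a given degree, and for graphs with exactly $s$ edges. It fails for graphs with at most $s$ edges when $s\ge3$, and for graphs of degree at most $d$ when $d\ge2$.

If $\mathfrak G$ contains all graphs, the only learnable features are functions of the partition into components. That partition is already determined by unconditional independence. □

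*Remark 2.* The impossibility covers the estimator of [4] with any data-driven bandwidth and penalties. It also persists when $p$ grows with $n$, since one can append simulated independent white noises to three observed series. □

## V. Consistency

We now ask which restrictions on memory make every graph learnable.

A positive sequence $r(0),r(1),\dots$ is a *regular envelope* if $r(\tau)$ is nonincreasing and $(1+\tau)r(\tau)$ is nondecreasing.

A *spectral algebra* is a Banach space $\mathbb X$ of real, bounded, measurable periodic functions with three properties:

- It contains the smooth functions, and the reflection $f\mapsto-f$ acts isometrically on it.
- $\|g\|_\infty\le C\|g\|_{\mathbb X}$ and $\|gh\|_{\mathbb X}\le C\|g\|_{\mathbb X}\|h\|_{\mathbb X}$.
- Its closed unit ball is closed under convergence of all Fourier coefficients.

Examples are $L^\infty$, the absolutely convergent Fourier series, the Hölder spaces, and the functions of bounded variation.

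**Theorem 3 (Memory conditions).** All spectra below satisfy (A2), and implied constants may depend on the spectrum.

(a) Let $w\ge1$ be nondecreasing. The class defined by $\sum_\tau w(|\tau|)\|R(\tau)\|<\infty$ is learnable if $w$ is unbounded, and deceptive otherwise.

(b) The class defined by $\|R(\tau)\|=O(r(|\tau|))$ is learnable if $\sum_\tau r(\tau)^2<\infty$. It is deceptive if $r$ is a regular envelope and $\sum_\tau r(\tau)^2=\infty$.

(c) The class of absolutely regular ($\beta$-mixing) processes is learnable. The class of strongly mixing ($\alpha$-mixing) processes is deceptive.

(d) Let $\mathbb X$ be a spectral algebra, and consider the spectra whose entries have real and imaginary parts in $\mathbb X$. This class is learnable if the unit ball of $\mathbb X$ is compact in $L^2$, and deceptive otherwise.

In each learnable case, (2) is strongly consistent for a deterministic threshold that depends only on the class. •

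The proof is in Appendix D.

*Remark 3.* By (b), decay of order $|\tau|^{-0.51}$ suffices, although it is far from summable. By (a), $\mathcal W$ is a union of learnable classes, because every summable sequence remains summable against some unbounded weight. Theorem 1 shows that no single estimator serves all these classes.

The positive half of (b) also holds without (A2), with a different estimator, provided $S(f)$ is nonsingular almost everywhere. It therefore covers long-memory series with square-integrable spectral poles. This is shown at the end of Appendix D. □

An estimator that guards against long memory must ignore some weak edges, even when the data have short memory. To quantify this, let $\kappa(S)$ be the smallest $L^2$ norm of $[S^{-1}]_{ij}$ over the edges of $G(S)$, with $\kappa(S)=\infty$ if there are none. A *smooth family* is a set of spectra whose derivatives of each order are uniformly bounded. An estimator *resolves order* $a>0$ if, for every smooth family $\mathcal K$,
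$$\sup\big\{P_S(\hat G_n\ne G(S)):S\in\mathcal K,\ \kappa(S)\ge n^{-a}\big\}\to0.$$

**Theorem 4 (The price of consistency).** Let $b>0$, and let $\mathcal S$ be the class of spectra defined by either one of the conditions
$$\sum_\tau(1+|\tau|)^b\|R(\tau)\|<\infty,\qquad\qquad\|R(\tau)\|=O(|\tau|^{-b-1/2}).$$
Put $a^*=\min(2b,1/2)$.

(i) If $a<a'<a^*$, then (2) with $t_n=n^{-a'}$ is strongly consistent on $\mathcal S$ and resolves order $a$.

(ii) If $a>a^*$, no estimator is both consistent on $\mathcal S$ and resolves order $a$. •

The proof is in Appendix E.

*Remark 4.* For $b\ge1/4$, the exponent is the same as for independent data. For $b<1/4$, any rule that has the familiar BIC sensitivity $\sqrt{\ln n/n}$ on smooth families is inconsistent for some fixed process in $\mathcal S$. □

## VI. Conclusions

Summable autocovariances and a well-conditioned PSD do not permit consistent estimation of the CIG of a Gaussian time series. We identified the graph features that remain learnable, gave sharp memory conditions for learning the whole graph, and found the sensitivity that consistency costs. The positive results are for fixed dimension, and the constant in Lemma 1 grows rapidly with $p$. We have not treated the boundary case $a=a^*$ of Theorem 4.

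## Appendix A: Proof of Lemma 1

We use Wick's formula and two standard facts about a polynomial $Z$ in a Gaussian vector [20], [21].

- If the covariance is at most $\beta I$, then $\mathbb E|Z-\mathbb EZ|^2\le\beta\,\mathbb E\|\nabla Z\|^2$ (Poincaré inequality).
- For $q\ge2$, $(\mathbb E|Z|^q)^{1/q}\le C(\mathbb E|Z|^2)^{1/2}$, where $C$ depends only on $q$ and the degree (hypercontractivity).

By (A2), the covariance of the whole record is at most $\beta_{\max}I$.

Expand the determinants. It suffices to compare
$$Z=\int_0^1e(f\tau)\prod_{l=1}^k\xi_l(f)\xi_l'(f)\,df\qquad\text{with}\qquad z=\int_0^1e(f\tau)\prod_{l=1}^kg_l(f)\,df.$$
Here $\xi_l=[d_l]_{a_l}$, $\xi_l'=\overline{[d_l]_{c_l}}$ and $g_l=S_{a_lc_l}$, where $(c_l)$ is a permutation of $(b_l)$. Each $\xi_l$ and $\xi_l'$ has second absolute moment at most $\beta_{\max}$. Also $\mathbb E\xi_l\xi_l'=K_m*g_l$, where $K_m\ge0$ is the Fejér kernel, with $K_m[\sigma]=(1-|\sigma|/m)_+$. Since $m\ge n/(2k)$, we have $\Psi_m\le2k\Psi_n$.

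*Step 1: dependence between segments.* In Wick's formula for $\mathbb E\prod_l\xi_l\xi_l'$, the pairing within segments contributes $\prod_lK_m*g_l$. Every other pairing contains at least two pairs that join different segments.

A pair joining segments $l\ne l'$ has an expectation of the form
$$\omega(f)=\frac1m\sum_{t,t'=0}^{m-1}R_{ab}\big((l-l')m+t-t'\big)\,e\big(f(\pm t\pm t')\big).$$
Each Fourier coefficient of $\omega$ collects at most $m$ terms. Each lag $\sigma$ occurs at most $\min(m,|\sigma|)$ times as the argument of $R_{ab}$. The Parseval and Cauchy–Schwarz relations give
$$\int_0^1|\omega|^2\le\frac1m\sum_\sigma\min(m,|\sigma|)\,|R_{ab}(\sigma)|^2\le\Psi_m.$$
Apply Cauchy–Schwarz to two such pairs, and bound the remaining pairs by $\beta_{\max}$. This yields
$$\Big|\mathbb EZ-\int_0^1e(f\tau)\prod_l(K_m*g_l)\,df\Big|\le C\Psi_m.\tag{5}$$

*Step 2: bias of the Fejér means.* Define a seminorm by
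$$|g|_m^2=\sum_\sigma\min(1,|\sigma|/m)\,|g[\sigma]|^2=\frac12\int_0^1K_m(y)\,\|g(\cdot+y)-g\|_{L^2}^2\,dy.$$
The second expression gives $|gh|_m\le\|g\|_\infty|h|_m+\|h\|_\infty|g|_m$. The first gives $|K_m*g|_m\le|g|_m$ and
$$\Big|\int_0^1(g-K_m*g)\,h\,df\Big|\le|g|_m|h|_m.\tag{6}$$

Replace the factors $K_m*g_l$ in (5) by $g_l$, one at a time, and use (6) at each step. We have $|g_l|_m\le\Psi_m^{1/2}$. The product $h$ of the other factors, including $e(f\tau)$, satisfies $|h|_m\le C(\Psi_m^{1/2}+(|\tau|/m)^{1/2})$. Together with (5), this gives
$$|\mathbb EZ-z|\le C(\Psi_n+|\tau|/n).\tag{7}$$

*Step 3: fluctuations.* Differentiate $Z$ through one of its $2k$ linear factors, with respect to the $m$ observations in that factor. The resulting derivatives are $m^{-1/2}$ times distinct Fourier coefficients of the product of the other $2k-1$ factors. By Bessel's inequality, their squared moduli sum to at most $m^{-1}$ times the squared $L^2$ norm of that product. This squared norm has bounded expectation, by Hölder's inequality and Gaussian moment bounds.

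Hence $\mathbb E\|\nabla Z\|^2\le C/n$, and so $\mathbb E|Z-\mathbb EZ|^q\le C_qn^{-q/2}$ for every $q\ge2$. Taking $q$ large gives
$$P(|Z-\mathbb EZ|>n^{-1/2+\delta})\le Cn^{-3}.$$
A union bound over $O(\sqrt n)$ terms, together with (7), proves the lemma. ■

## Appendix B: Proof of Theorem 1

The first lemma gives an affine plane of covariance matrices in which only one edge changes. If that edge is initially absent, it stays absent along a parabola.

**Lemma 2.** Let $\Sigma\succ0$ be Hermitian, let $i\ne j$, and put $\zeta=\Sigma_{ij}$. Let $P$ consist of columns $i$ and $j$ of the identity. For real $u,v$, define
$$X=\begin{pmatrix}|\zeta|v+u&\zeta v\\ \bar\zeta v&|\zeta|v-u\end{pmatrix},\qquad\Sigma'=\Sigma-\Sigma PXP^\top\Sigma.$$
If $\Sigma'\succ0$, then $\Sigma'^{-1}-\Sigma^{-1}$ is supported on $\{i,j\}\times\{i,j\}$, and its $(i,j)$ entry is
$$\zeta\,(v-u^2)\,\frac{\det\Sigma}{\det\Sigma'}.\qquad\bullet$$

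*Proof.* Put $Q=P^\top\Sigma P$ and $\Delta=\det(I-XQ)=\det\Sigma'/\det\Sigma$. Direct multiplication shows that $\Sigma'^{-1}=\Sigma^{-1}+PYP^\top$ with $Y=(I-XQ)^{-1}X$. The adjugate is linear on $2\times2$ matrices, so
$$\Delta Y=(I-\operatorname{adj}Q\,\operatorname{adj}X)X=X-(\det X)\operatorname{adj}Q.$$
Finally, $\det X=-u^2$ and $[\operatorname{adj}Q]_{12}=-\zeta$. ■

Call $S_0$ a *base* for $G$ if it is a smooth spectrum with graph $G$, it satisfies (A2) strictly, and $[S_0(1/4)]_{ij}\ne0$ whenever $i$ and $j$ are in the same component of $G$.

**Lemma 3.** Every graph $G$ has a constant base. Every smooth spectrum whose graph is contained in $G$ is a limit of bases for $G$, with uniform convergence of all derivatives. •

*Proof.* Let $A_G$ be the adjacency matrix of $G$. Put $\Lambda=\mu(I-\delta A_G)$, with $1/\beta_{\max}<\mu<1/\beta_{\min}$ and $\delta>0$ small. The Neumann series shows that $[\Lambda^{-1}]_{ij}>0$ within components. Thus $\Lambda^{-1}$ is a base.

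Given $S$, put $S_t=((1-t)S^{-1}+t\Lambda)^{-1}$. For $0<t\le1$, this spectrum satisfies (A2) strictly and has graph contained in $G$. Consider, at $f=1/4$, the entries of $S_t$ within components and the entries of $S_t^{-1}$ on edges. They are rational functions of $t$ that do not vanish at $t=1$. Hence $S_t$ is a base for all small $t>0$. It converges to $S$ with all derivatives as $t\to0$. ■

Now fix $G\sqsubseteq H$ and a base $S_0$ for $G$. For each edge $q$ of $H$ outside $G$, choose a nonzero, smooth, real, even function $\psi_q$. Choose the supports to be disjoint, with $[S_0]_q\ne0$ on the support of $\psi_q$. This is possible near $f=\pm1/4$.

Let $u,v$ be bounded, real, even functions. On the support of $\psi_q$, apply Lemma 2 to $S_0(f)$ and the pair $q$, with parameters $(\psi_qu,\psi_q^2v)$. Leave $S_0$ unchanged elsewhere. The result has the form
$$S\{u,v\}=S_0+uA+vB,\tag{8}$$
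where $A$ and $B$ are fixed smooth matrix functions. It is a spectrum when $\|u\|_\infty+\|v\|_\infty$ is small.

The off-diagonal entries of its inverse agree with those of $S_0^{-1}$, except that
$$\big[S\{u,v\}^{-1}\big]_q=\psi_q^2\,[S_0]_q\,(v-u^2)\,\frac{\det S_0}{\det S\{u,v\}}.\tag{9}$$
Thus the graph is $G$ if $v=u^2$. It is $H$ if no product $\psi_q(v-u^2)$ vanishes almost everywhere.

We will make $u$ oscillate rapidly while keeping it small in one of the norms
$$\|g\|_{(b)}=\sum_\tau(1+|\tau|)^b|g[\tau]|,\qquad\|g\|_r=\|g\|_\infty+\sup_\tau\frac{|g[\tau]|}{r(|\tau|)}.$$
Here $b\ge0$, and $r$ is either a regular envelope or a negative power of $1+\tau$. For matrix functions, replace the moduli by Frobenius norms.

Both norms are complete and dominate the supremum norm. The inequality $1+|\tau|\le(1+|\sigma|)(1+|\tau-\sigma|)$ shows that multiplication by a smooth function is bounded in each of them. Uniform convergence of all derivatives implies convergence in each of them.

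**Lemma 4.** In each case below there are smooth, real, even functions $h_N$ with $|h_N|\le1$, and a smooth even function $v_0$ that is positive on $(0,1/2)$, with the stated properties. Put $\tilde h_N=h_N^2-v_0$.

(a) Take $\|\cdot\|_{(0)}$, or $\|\cdot\|_r$ with $r$ regular and $\sum r(\tau)^2=\infty$. Then $h_N$ and $h_N^2$ are bounded in norm, and $h_N[\tau]\to0$ and $\tilde h_N[\tau]\to0$ for every $\tau$.

(b) Let $b>0$, and take $\|\cdot\|_{(b)}$, or $\|\cdot\|_r$ with $r(\tau)=(1+\tau)^{-b-1/2}$. Then $h_N$ and $h_N^2$ have norm $O(N^b)$. For every $L$, the coefficients $h_N[\tau]$ and $\tilde h_N[\tau]$ are $O(N^{-L})$, uniformly in $|\tau|\le N/2$. •

*Proof.* For $\|\cdot\|_{(b)}$ with $b\ge0$, take $h_N(f)=\cos2\pi Nf$ and $v_0=1/2$.

For the envelope norms, fix a smooth even $\chi$ with $0\le\chi\le1$ that is positive on $(0,1/2)$ and vanishes to infinite order at $0$ and $1/2$. For $|f|\le1/2$, put
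$$h_N(f)=\chi(f)\cos2\pi\theta_N(|f|),\qquad v_0=\chi^2/2,$$
with a smooth phase $\theta_N$ chosen below. The coefficients of $h_N$ and $\tilde h_N$ at $\tau$ are fixed linear combinations of $J_l(\pm\tau)$ and their conjugates, where
$$J_l(\tau)=\int_0^{1/2}\chi(f)^l\,e\big(l\theta_N(f)-\tau f\big)\,df,\qquad l=1,2.$$

We use van der Corput's estimates [22, Ch. VIII]. Over any subinterval, such an integral is at most $C/\mu$ in modulus if the phase has a monotone derivative of modulus at least $\mu$. It is at most $C/\sqrt\mu$ if the second derivative has modulus at least $\mu$. The constant depends only on $\chi$.

*Case (a).* Interpolate $r$ by a smooth nonincreasing function on $[0,\infty)$. Define $\theta_N$ by
$$\theta_N(0)=0,\qquad\theta_N'(0)=N,\qquad\theta_N''=r(\theta_N')^{-2}.$$
The solution exists on all of $[0,1/2]$, because $\int^\infty r(t)^2dt=\infty$.

If $\tau\le N/2$, the derivative of the phase is at least $(N+|\tau|)/3$. Hence $|J_l(\tau)|\le C/(N+|\tau|)$, which tends to zero for fixed $\tau$.

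If $\tau>N/2$, consider the interval on which $l\theta_N'\in[\tau/2,2\tau]$. Regularity of $r$ gives $\theta_N''\ge c\,r(\tau)^{-2}$ there, so this interval contributes at most $Cr(\tau)$. The remaining intervals, at most two in number, contribute at most $C/\tau$.

Since $r(\tau)\ge r(0)/(1+\tau)$, we obtain $|J_l(\tau)|\le Cr(|\tau|)$ for all $\tau$ and $N$.

*Case (b).* Take $\theta_N(f)=N(f+f^2)$. Then $|J_l(\tau)|\le CN^{-1/2}$ for all $\tau$. If $\tau\le N/2$ or $\tau\ge8N$, the derivative of the phase has modulus at least $(N+|\tau|)/3$. Its second derivative is a constant no larger than $4N$. Repeated integration by parts, with no boundary terms, then gives $|J_l(\tau)|\le C_L(N+|\tau|)^{-L}$ for every $L$. These two bounds prove (b). ■

*Proof of Theorem 1.* We argue with either norm of Lemma 4(a), since both cases will be needed. Let $\mathcal N$ be the norm closure of the smooth spectra whose graphs are contained in $G$. This is a complete metric space of continuous spectra with graphs contained in $G$. By Lemma 3, the bases are dense in $\mathcal N$. Hence the spectra with graph exactly $G$ form a dense open subset of $\mathcal N$.

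For fixed $n$, convergence of the autocovariances of spectra implies convergence of the Gaussian densities of the record. By Scheffé's lemma, it implies convergence of $\mathbb E_S\phi_n$. Therefore each set
$$\mathcal O_M=\{S\in\mathcal N:\mathbb E_S\phi_n>\gamma-1/M\text{ for some }n\ge M\}$$
is open.

To see that $\mathcal O_M$ is dense, take a base $S_0$ and a small $\epsilon>0$. Put
$$S_N=S\{\epsilon h_N,\epsilon^2h_N^2\},\qquad S^*=S\{0,\epsilon^2v_0\}.\tag{10}$$
Both are smooth spectra. By (9), $S_N$ has graph $G$ and $S^*$ has graph $H$. By Lemma 4(a), $S_N$ is within distance $C\epsilon$ of $S_0$, uniformly in $N$.

The hypothesis provides $n\ge M$ with $\mathbb E_{S^*}\phi_n>\gamma-1/M$. Moreover,
$$S_N-S^*=\epsilon h_NA+\epsilon^2\tilde h_NB.\tag{11}$$
Since $A$ and $B$ have summable Fourier coefficients, every Fourier coefficient of (11) tends to zero as $N\to\infty$. Thus $S_N\in\mathcal O_M$ for large $N$, which proves density.

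By Baire's theorem, the spectra in $\bigcap_M\mathcal O_M$ with graph exactly $G$ form a dense countable intersection of open sets. Each of them satisfies $\limsup_n\mathbb E_S\phi_n\ge\gamma$.

It remains to show that $\mathcal N$ contains $\mathcal W_G$ when the norm is $\|\cdot\|_{(0)}$. Let $S\in\mathcal W_G$. Wiener's lemma states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again absolutely convergent. Applied to $\det S$, it shows that $S^{-1}$ has summable coefficients. The Fejér means of $S^{-1}$ therefore converge to it in norm. They retain its zero entries and its eigenvalue bounds. Their inverses are smooth spectra, and they converge to $S$ because inversion is continuous in a Banach algebra. ■

## Appendix C: Proof of Theorem 2

Clearly (ii) implies (i). Assume (i), and let $G\sqsubseteq H$ belong to $\mathfrak G$. Let $\phi_n$ be the conditional probability, given the data, that the estimator returns $F(H)$. The right side of (1) is one. If $F(G)\ne F(H)$, the left side is zero. This proves (iii).

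Assume (iii). We first estimate the components. Let $\hat R(\tau)$ be the sample autocovariance with divisor $n$. Wick's formula bounds the variance of each entry by $2n^{-1}\sum_\sigma\|R(\sigma)\|^2$, and the bias is $O(|\tau|/n)$. Hypercontractivity and the Borel–Cantelli lemma give
$$\max_{|\tau|\le\sqrt n}\|\hat R(\tau)-R(\tau)\|=O(n^{-3/8})\quad\text{almost surely}.\tag{12}$$

Join $i$ and $j$ if $\max_{|\tau|\le\sqrt n}|\hat R_{ij}(\tau)|>n^{-1/4}$. Eventually this joins exactly the pairs for which $S_{ij}$ is not almost everywhere zero. A matrix and its inverse are block diagonal for the same partitions. Hence the resulting partition into components is eventually that of $G(S)$.

Next, order the pairs by decreasing $T_{ij}$, and add them one at a time to the empty graph. Let $\tilde G_n$ be the first graph in this chain that belongs to $\mathfrak G$ and has the estimated components. If there is none, choose any member of $\mathfrak G$.

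By (4), the chain eventually contains $G(S)$. From then on, $\tilde G_n\sqsubseteq G(S)$, and (iii) gives $F(\tilde G_n)=F(G(S))$. This proves (ii). ■

## Appendix D: Proof of Theorem 3

Suppose a deterministic sequence $\eta_n\to0$ satisfies
$$\Psi_n(S)=O(\eta_n)\quad\text{for each }S\text{ in the class}.\tag{13}$$
By Lemma 1 and (4), the estimator (2) with $t_n=\sqrt{\eta_n}+n^{-1/4}$ is then strongly consistent. We verify (13) in each learnable case.

*(a)* If $w$ is bounded, the class is $\mathcal W$. Otherwise take
$$\eta_n=\sup_{\tau\ge0}\frac{\min(1,\tau/n)}{w(\tau)^2}\to0.$$
Then $\Psi_n(S)\le\eta_n\big(\sum_\tau w(|\tau|)\|R(\tau)\|\big)^2$.

*(b)* In the convergent case, take $\eta_n=\sum_{\tau\ge0}\min(1,\tau/n)r(\tau)^2$. The divergent case was proved in Appendix B, with the norm $\|\cdot\|_r$.

*(c)* Under (A1) and (A2), the correlation between a linear function of $\{x(t):t\le0\}$ and a linear function of $\{x(t):t\ge g\}$ is at most $\beta_{\min}^{-1}\sum_{\tau\ge g}\|R(\tau)\|$. For jointly Gaussian families, the largest such correlation bounds the strong mixing coefficient [18]. The strongly mixing class therefore contains $\mathcal W$, and is deceptive.

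Now suppose the process is absolutely regular. For some $g$, the joint law of these past and future families is within total variation distance $1/2$ of the product of their laws. The same holds for finite blocks of each family, so the Hellinger affinity of the two block laws is at least $1/2$. In terms of the canonical correlations $\rho_l$ of the blocks, this affinity is
$$\prod_l\frac{(1-\rho_l^2)^{1/4}}{(1-\rho_l^2/4)^{1/2}}\le\exp\Big(-\frac1{12}\sum_l\rho_l^2\Big).$$
The inequality holds because $\frac14\ln(1-y)-\frac12\ln(1-y/4)$ has derivative at most $-1/12$ on $[0,1)$.

Hence the squared Frobenius norm of the cross-covariance of the blocks is at most $\beta_{\max}^2\sum_l\rho_l^2\le12\beta_{\max}^2\ln2$. Letting the blocks grow gives
$$\sum_{\tau\ge g}(\tau-g+1)\|R(\tau)\|^2<\infty.$$
Thus (13) holds with $\eta_n=1/n$.

*(d)* If the unit ball is compact in $L^2$, let $\eta_n$ be the supremum of $\sum_\tau\min(1,|\tau|/n)|g[\tau]|^2$ over the ball. Dini's theorem gives $\eta_n\to0$, and (13) follows.

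Otherwise, the ball contains a sequence with no subsequence that converges in $L^2$. Pass to a subsequence that converges weakly in $L^2$, and subtract its limit, which lies in the ball. The differences are uniformly bounded, converge weakly to zero, and have $L^2$ norms bounded away from zero.

Along a further subsequence, the same is true of their even parts or of their odd parts. In the odd case, multiply by $\sin2\pi f$; uniform boundedness keeps the $L^2$ norms away from zero. We obtain even functions $h_N$, bounded in $\mathbb X$, with $h_N\to0$ weakly. Passing to one more subsequence, $h_N^2\to v_0$ weakly, where $v_0\in\mathbb X$ is nonnegative and nonzero.

Let $G\sqsubseteq H$. Form (8) from the constant base of Lemma 3. The supports of the $\psi_q$ may now be placed anywhere, so choose them with every $\psi_qv_0$ nonzero. Let $\mathcal U$ be a small open ball about zero in the even functions of $\mathbb X$. For $u\in\mathcal U$, the spectrum $S\{u,u^2\}$ lies in the class and has graph $G$. For small $\epsilon>0$,
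$$S\{u+\epsilon h_N,(u+\epsilon h_N)^2\}\to S\{u,u^2+\epsilon^2v_0\}$$
coefficientwise. The limit lies in the class and has graph $H$.

Let $\gamma$ be the right side of (1). As in Appendix B, it follows that
$$\{u\in\mathcal U:\mathbb E_{S\{u,u^2\}}\phi_n>\gamma-1/M\text{ for some }n\ge M\}$$
is open and dense in $\mathcal U$ for every $M$. Baire's theorem gives (1). ■

*Proof of the extension in Remark 3.* The bound (12) uses only square summability of $R$. Put
$$\tilde S(f)=\sum_{|\tau|\le n^{1/4}}\hat R(\tau)e(-f\tau),\qquad\epsilon_n^2=n^{-1/2}+\sum_{\tau>n^{1/4}}r(\tau)^2.$$
Then $\|\tilde S-S\|_{L^2}=O(\epsilon_n)$ almost surely. The minors $\tilde D_{ij}$ of $\tilde S$ satisfy
$$|\tilde D_{ij}-D_{ij}|\le C\|\tilde S-S\|\,(\|\tilde S\|+\|S\|)^{k-1}.$$
Hölder's inequality gives $\int|\tilde D_{ij}-D_{ij}|^{1/k}=O(\epsilon_n^{1/k})$. Therefore thresholding $\int|\tilde D_{ij}|^{1/k}$ at $\epsilon_n^{1/(2k)}$ is strongly consistent. ■

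## Appendix E: Proof of Theorem 4

*(i)* In both classes, (3) gives $\Psi_n(S)=O(n^{-\min(2b,1)}\ln n)$, which is $o(t_n)$. Choose $\delta>0$ with $a+\delta<a'<1/2-\delta$. Lemma 1 and (4) give strong consistency.

On a smooth family, $\Psi_n\le C/n$ uniformly. With probability at least $1-Cn^{-2}$, all the errors in Lemma 1 are therefore $o(t_n)$, uniformly over the family. On this event no false edge is reported for large $n$.

If $\kappa(S)\ge n^{-a}$, every edge has $\|D_{ij}\|_{L^2}\ge\beta_{\min}^pn^{-a}$. By smoothness, the coefficients of $D_{ij}$ with $|\tau|>n^\delta$ have $\ell^2$ norm $O(n^{-1})$. Hence some coefficient with $|\tau|\le n^\delta$ has modulus at least $cn^{-a-\delta/2}$. This exceeds $2t_n$ for large $n$, so every edge is reported.

*(ii)* First let $a>1/2$. Fix $\mu$ as in Lemma 3. Compare the constant inverse spectrum $\mu I$ with the one obtained by setting its entries $(1,2)$ and $(2,1)$ equal to $n^{-a}$. For large $n$ these spectra belong to one smooth family, and their graphs differ. The Kullback–Leibler divergence between the two records is $O(n^{1-2a})\to0$. Thus no estimator resolves order $a$.

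Now let $a>2b$, and suppose $\hat G_n$ resolves order $a$. Take distinct graphs $G\sqsubseteq H$. Define $\mathcal N$ as in Appendix B, using the norm of Lemma 4(b) that corresponds to $\mathcal S$. Then $\mathcal N\subset\mathcal S$. We show that the open sets
$$\mathcal O_M=\{S\in\mathcal N:P_S(\hat G_n=H)>1/2\text{ for some }n\ge M\}$$
are dense.

Fix a base $S_0$, and choose $b'$ with $b<b'<a/2$. Use (10) with $\epsilon=N^{-b'}$, and write $S_N^*$ for the second spectrum there. By Lemma 4(b), the distance from $S_N$ to $S_0$ is $O(N^{b-b'})\to0$.

Put $n=\lfloor N/4\rfloor$. For large $N$, the spectra $S_N^*$ form a smooth family. By (9), they have graph $H$ and
$$\kappa(S_N^*)\ge cN^{-2b'}\ge n^{-a}.$$
Hence $P_{S_N^*}(\hat G_n=H)\to1$.

By (11), Lemma 4(b) and the smoothness of $A$ and $B$, the autocovariances of $S_N$ and $S_N^*$ differ by $O(N^{-L})$ at all lags $|\tau|\le n$, for every $L$. The covariance matrices of the two records thus differ by $o(1)$ in the Frobenius norm. Their eigenvalues lie in $[\beta_{\min},\beta_{\max}]$, so the Kullback–Leibler divergence between the records tends to zero. Therefore $P_{S_N}(\hat G_n=H)\to1$, and $S_N\in\mathcal O_M$ for large $N$.

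By Baire's theorem, some spectrum in $\mathcal S$ with graph exactly $G$ lies in every $\mathcal O_M$. The estimator is inconsistent at that spectrum. ■
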